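# A Minimax Theory of Out-of-Distribution Adaptation: Environments and Labels Multiply

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a learner that is trained on $m$ environments, receives $n$ labeled samples from a new one, and must predict there as well as an invariant predictor it cannot identify. We determine how large $n$ must be. For every class of VC dimension $d$, assuming only that the environments are exchangeable,
$$n\asymp \frac1{\epsilon^2}\Big(\frac{d}{1+m\delta}+\log\frac1\delta\Big)$$
labels are necessary and sufficient to come within $\epsilon$ of any fixed member of the class with probability $1-\delta$. If the learner can access the class only through $q$ runs of empirical risk minimization, and $m\le2^{d/8}$, the same formula holds in the worst case with $m\delta$ replaced by $\min\{m\delta,\log q/\log(1/\delta)\}$. Knowing the risks of the invariant predictor removes this exponential cost. For finite classes we also construct a rank-based prior for Bayesian adaptation. It has a guarantee on adversarial sequences of environments and attains the exact asymptotic minimax value.

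## 1 INTRODUCTION

A model deployed in a new environment can fail because it relies on correlations that held only in its training data. Invariant learning addresses this by looking for a predictor whose relation to the label is the same in all environments [Arjovsky et al., 2019]. Identifying that predictor can, however, take as many environments as there are dimensions [Rosenfeld et al., 2021].

Wang et al. [2023] proposed to make up for missing environments with a few labeled test samples. They restrict a prior to models whose training risks are below a known bound, and then update it on the test samples. In a Gaussian linear model with isotropic random spurious coefficients, they show that the estimation error of a constrained estimator vanishes when $n\asymp d$ and $1\ll m\ll d$. Their bound needs $n\ge3d$ labels and is specific to that model. It leaves open how many labels a training environment is worth in general, what must be known about the invariant predictor, and which prior the training data should produce.

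In this work we answer these questions for exchangeable environments. *At fixed accuracy and confidence, order $1+d/(m+1)$ labels are necessary and sufficient to match the invariant predictor, for every class of VC dimension $d$.* For example, order $\sqrt d$ environments and order $\sqrt d$ labels suffice, whereas a bounded amount of either resource forces the other to be of order $d$. No diversity, overlap or identifiability condition is needed, and the bounds have no logarithmic gaps.

We also determine the role of computation. Without knowledge of the invariant predictor's risks, dividing the number of labels by $k$ takes exponentially many training runs in $k$. With that knowledge, the number of runs is independent of both $d$ and $m$. Finally, we show that the constrained posterior can miss the gain from the training environments entirely, and we give a minimax optimal replacement.

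Sec. 2 sets up the problem and states the lower bounds. Sec. 3 presents the algorithms, and Sec. 4 the main theorems. Sec. 5 discusses earlier work and Sec. 6 concludes. Deferred proofs are in the supplementary material at the end.

## 2 OOD ADAPTATION AND ITS HARDNESS

**Notations** We write $[n]=\{1,\dots,n\}$. The symbols $\asymp,\lesssim,\gtrsim$ hide universal constants, and logarithms are natural. Throughout, $\epsilon,\delta\in(0,1/200]$, and the usual measurability conditions are assumed.

**Invariant predictors and the adaptation goal** An environment is a distribution $P_e$ on $\mathcal X\times\{\pm1\}$, with risk $R_e(f)=P_e(f(x)\ne y)$. The risk of a distribution over predictors is its average risk. We call $h$ an *invariant predictor* if it is the Bayes classifier based on features $\Phi(x)$ for which $P_e(y\mid\Phi(x))$ does not depend on $e$.

We assume that the training environments $P_1,\dots,P_m$ and the test environment $P_*$ are exchangeable. This covers i.i.d. draws from a meta-distribution. It also covers leave-one-domain-out evaluation on an arbitrary fixed collection, with the held-out domain chosen uniformly.

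The learner is given $P_1,\dots,P_m$ and $n$ i.i.d. samples from $P_*$, and returns a classifier $\hat f$. It *matches* a class $\mathcal H$ if, for every exchangeable law,
$$\mathbb P\big[R_*(\hat f)>R_*(h)+\epsilon\big]\le\delta\qquad\text{for every }h\in\mathcal H.\tag{1}$$
In particular, (1) applies to every invariant predictor in $\mathcal H$. The comparator $h$ is fixed before $P_*$ is drawn, but the comparison is made within $P_*$. A bound on risk averaged over environments would not imply (1), since a spurious predictor can do well on average and fail badly in many environments.

To measure computation we use an *ERM oracle*. Given finitely many labeled points with nonnegative weights, it returns a member of $\mathcal H$ with least weighted error. A *$q$-call learner* knows $\mathcal X$ and $d$, and accesses $\mathcal H$ only through at most $q$ adaptive oracle calls. It must succeed however the oracle breaks ties. All other computation is free.

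**Hardness of adaptation** The first lower bound is statistical.

**Lemma 1.** *Let $\mathcal H$ have VC dimension $d\ge1$, and suppose a learner satisfies (1) for i.i.d. environments. Then:*

*(i) $n\gtrsim\epsilon^{-2}\log(1/\delta)$.*

*(ii) If $d\ge2+48m\delta$, then $n\gtrsim\epsilon^{-2}d/(1+m\delta)$. This holds even if all environments share $P(y\mid x)$, and $h$ is their common Bayes classifier, with a known constant risk.*

The second applies even when environments are plentiful.

**Lemma 2.** *Let $q\ge1$, $d\ge64\log(q/\delta)$ and $m\le2^{d/8}$. On some input space, any $q$-call learner that matches all classes of size at most $2^d$ needs*
$$n\gtrsim\frac d{\epsilon^2}\cdot\frac{\log(1/\delta)}{\log(q/\delta)}.$$
*This holds even if the environments are i.i.d., and $h$ is an invariant predictor whose risk is within $2\epsilon$ of $1/4$ in every environment.*

*Proof.* See Appendices B and C. For Lemma 2, we hide $h$ among decoys that carry no information about the labels. On any weighting of the data, some decoy fits at least as well as $h$, unless the weighting happens to favor many environments in which $h$ is unusually accurate. □

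## 3 ADAPTING TO ENVIRONMENT SHIFT WITH FEW LABELS

### 3.1 WHY NOT THE CONSTRAINED POSTERIOR?

The constrained posterior of Wang et al. [2023] keeps all models that fit the training environments. It can therefore be dominated by models that fit those environments and no others.

**Example 1.** Let $m\ge2$, $B=100m^2$ and $b=\lceil m\log_2B\rceil$. Environment $e\in[B]$ is uniform on $\{e\}\times[b]$, with all labels $+1$. Environments are drawn independently and uniformly. For each $m$-subset $T\subset[B]$ and each $v\in\{\pm1\}^b$, set $h_{T,v}(e,i)=1$ if $e\in T$, and $h_{T,v}(e,i)=v_i$ otherwise. This class has at most $2^{2b}$ members, including a perfect predictor.

Take the uniform prior, and constrain the population training risks to be zero. With probability at least $0.99$, the $m+1$ environments are distinct. The constrained prior is then uniform over all $2^b$ labelings of the test environment. For $n\le b/2\asymp m\log m$, a posterior draw has expected test error at least $1/4$. Theorem 5 will show that $O(\log m)$ labels suffice at fixed $\epsilon,\delta$.

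### 3.2 A POSTERIOR OVER COALITIONS

We instead treat the test environment as one of $M$ environments with equal sample budgets. Call a set of $k$ of them a *coalition*. We build one predictor per environment so that, on average over every coalition, these predictors are nearly as good as any $h$. Then $h$ can be substantially better in at most $k-1$ environments, since $k$ such environments would form a violating coalition.

The construction works for any loss $\ell\in[0,1]$ and any base learner $A$. Set
$$M=\lceil4k/\delta\rceil,\qquad J=\binom Mk,\qquad\beta=\frac\delta{8J},$$
so that $J\le(5e/\delta)^k$ and $\log(1/\beta)\lesssim k\log(1/\delta)$.

**Algorithm 1** (with parameters $N,n_1,n_2$).

1. Take $M-1$ training environments and the test environment. Number them $1,\dots,M$ in a uniformly random order.
2. Draw a $\mathrm{Poisson}(n_1)$ number of samples from each. For every coalition $S$, shuffle the samples of its members and run $A$ on the first $N$ to obtain $f_S$. If there are fewer than $N$, choose $f_S$ arbitrarily.
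3. Set $w_S=1$ for all $S$. For $e=1,\dots,M$ and $i=1,\dots,n_2$, let $Q_{e,i}$ select $f_S$, among $S\ni e$, with probability proportional to $w_S$. Draw a fresh $z\sim P_e$ and, for all $S\ni e$, update
$$w_S\leftarrow w_S\Big(1+\frac\epsilon3\big(\mathbb E_{f\sim Q_{e,i}}\ell(f,z)-\ell(f_S,z)\big)\Big).$$
4. Set $Q_e=n_2^{-1}\sum_iQ_{e,i}$. Return the distribution $Q_*$ belonging to the test environment.

Step 3 is a sleeping-experts update, used as in the multi-group learner of Tosh and Hsu [2022].

**Proposition 3.** *Let $k\ge1$ and $M\le m+1$. Suppose that, given $N$ i.i.d. samples from any distribution, $A$ has risk at most $\inf_{h\in\mathcal H}R(h)+\epsilon$ with probability at least $1-\beta$. Then Algorithm 1, with at most $J$ runs of $A$ and*
$$n\lesssim N/k+\epsilon^{-2}\log(1/\delta)$$
*test samples, achieves $\mathbb P[R_*(Q_*)>R_*(h)+2\epsilon]\le\delta$ for every $h\in\mathcal H$. It uses $O(n)$ samples per training environment in expectation.*

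*Proof.* See Appendix D. □

### 3.3 EFFICIENT IMPLEMENTATION WITH KNOWN RISKS

Suppose each environment, including the test environment, comes with a known number $\rho_e\in[0,1]$, and the pairs $(P_e,\rho_e)$ are exchangeable. The enumeration of coalitions can then be replaced by a convex problem: minimize the mean of the $k$ largest values of $\hat R_e-\rho_e$, where $\hat R_e$ is the empirical risk.

**Proposition 4.** *Let $\mathcal H$ have VC dimension $d\ge1$. Suppose that $R_e(h)\le\rho_e+\gamma$ almost surely, for some unknown $h\in\mathcal H$ and $\gamma\in\mathbb R$. There is a learner with $O(\epsilon^{-2}\log(1/\delta))$ oracle calls and $n\lesssim\epsilon^{-2}\big(d/(1+m\delta)+\log(1/\delta)\big)$ such that*
$$\mathbb P[R_*(\hat f)>\rho_*+\gamma+\epsilon]\le\delta.$$

*Proof.* See Appendix E. □

It is thus enough to know the invariant predictor's risks up to a common shift. Taking $\rho_e\equiv0$ competes with its worst-case risk and requires no knowledge.

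### 3.4 THE RANK POSTERIOR

We now return to the Bayesian setting, in which training produces a prior $Q$ on a finite class $\mathcal H$ before any test data arrive. Define the *rank* of $h$ in an environment $P$, and its *adaptation cost*, by
$$r_P(Q,h)=Q\{f:R_P(f)\le R_P(h)\},\qquad L_P(Q,h)=-\log r_P(Q,h).$$
This cost controls Bayesian adaptation. For $\gamma>0$, the Gibbs posterior $\hat Q\propto Qe^{-\gamma n\hat R_P}$ satisfies
$$\mathbb ER_P(\hat Q)\le\inf_{Q'}\Big\{R_P(Q')+\frac{\mathrm{KL}(Q'\|Q)}{\gamma n}\Big\}+\frac\gamma8\le R_P(h)+\frac{L_P(Q,h)}{\gamma n}+\frac\gamma8.\tag{2}$$
The first inequality is the PAC-Bayes oracle bound [Alquier, 2024]. The second takes $Q'$ to be $Q$ conditioned on $\{f:R_P(f)\le R_P(h)\}$.

Starting from the uniform distribution $Q_1$, we define the *rank posterior* by
$$Q_{t+1}(h)\propto Q_t(h)\,r_{P_t}(Q_t,h)^{-\eta},\qquad0<\eta<1.\tag{3}$$
It uses an environment only through the order in which that environment places the models. A small in-distribution advantage of a spurious model is therefore not amplified by the training sample size, which is the pathology Wang et al. identified for the standard posterior.

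## 4 THEORETICAL ANALYSIS

**The sample complexity of adaptation** Let $n_{\mathcal H}$ be the least $n$ with which a learner that knows $\mathcal H$ can match it. Let $n_{d,q}$ be the least $n$ with which, on every input space, some $q$-call learner matches all classes of VC dimension at most $d$.

**Theorem 5.** *Let $d,q\ge1$ and $m\ge0$.*

*(i) For every class $\mathcal H$ of VC dimension $d$,*
$$n_{\mathcal H}\asymp\frac1{\epsilon^2}\Big(\frac d{1+m\delta}+\log\frac1\delta\Big).$$

*(ii) If $m\le2^{d/8}$, then*
$$n_{d,q}\asymp\frac1{\epsilon^2}\Bigg(\frac d{1+\min\big\{m\delta,\ \frac{\log q}{\log(1/\delta)}\big\}}+\log\frac1\delta\Bigg).$$
*The upper bound in (ii) holds for every $m$.*

*Proof.* We start with the upper bounds. Let $\kappa=m\delta$ in (i), let $\kappa$ be the displayed minimum in (ii), and set $k=\lfloor\kappa/8\rfloor$. If $k=0$, ERM on the test sample suffices, by the VC inequality (4) in Appendix A.

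Otherwise, apply Proposition 3 with parameters $(\epsilon/3,\delta/2)$ and $A=\mathrm{ERM}$. We have $M=\lceil8k/\delta\rceil\le m$ and $J\le(10e/\delta)^k\le\delta^{-2k}$, which is at most $q$ in case (ii). By (4), we may take $N\lesssim\epsilon^{-2}(d+k\log(1/\delta))$. Lemma 7, with the same parameters, turns $Q_*$ into a classifier without further oracle calls. Since $k\gtrsim1+\kappa$, the upper bounds follow.

The lower bound in (i) is Lemma 1. If its condition on $d$ fails, then $d/(1+m\delta)\le48$ and the logarithmic term dominates. For (ii), combine $n_{d,q}\ge n_{\mathcal H}$ with Lemma 2. If $d<64\log(q/\delta)$, then $d\log(1/\delta)/\log(q/\delta)\le64\log(1/\delta)$, and the logarithmic term again dominates. □

At $m=0$, part (i) is the classical sample complexity of agnostic learning. For larger $m$, the theorem has the following consequences.

(a) The training environments divide the dimension by $1+m\delta$. Once $m\ge d/\delta$, a dimension-free number of labels suffices, even if the invariant predictor could not be identified from infinitely many environments.

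(b) By Lemma 1(ii), knowing the risks of the invariant predictor does not reduce the term involving $d$. It does reduce computation. For large $m\delta\le d/\log(1/\delta)$, attaining the optimal order of $n$ takes $(1/\delta)^{\Omega(m\delta)}$ calls without this knowledge, and $O(\epsilon^{-2}\log(1/\delta))$ calls with it.

(c) Suppose the environments are independent, and the test environment comes from a different meta-distribution whose density ratio to the training one is at most $\Gamma$. The upper bounds then hold with $\delta/\Gamma$ in place of $\delta$.

**The optimal adaptation-time prior** For $\alpha>0$, let $\psi(\alpha)>1$ be the solution of $\psi-1-\log\psi=\alpha$. Note that $\psi(\alpha)\asymp1+\alpha$.

**Theorem 6.** *(i) Let $|\mathcal H|=K\ge2$, $\mu=\psi(T^{-1}\log K)$ and $\eta=1-1/\mu$. For every sequence $P_1,\dots,P_T$, even an adaptively chosen one, and every $h\in\mathcal H$, the rank posterior satisfies*
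$$\frac1T\sum_{t=1}^TL_{P_t}(Q_t,h)\le\mu.$$
*For exchangeable environments and $T=m+1$, the prior $\bar Q=T^{-1}\sum_{t\le T}Q_t$ satisfies $\mathbb EL_{P_*}(\bar Q,h)\le\mu$.*

*(ii) There are classes of size $K$ for which the following holds as $m\to\infty$ with $m^{-1}\log K\to\alpha\in(0,\infty)$. For any rule mapping $P_1,\dots,P_m$ to a prior $Q$, there are an i.i.d. law of environments and an $h\in\mathcal H$ with $\mathbb EL_{P_*}(Q,h)\ge\psi(\alpha)-o(1)$.*

*Proof.* For $f\sim Q_t$, we have $\mathbb P[r_{P_t}(Q_t,f)\le s]\le s$. The normalizing constant in (3) is therefore at most $\int_0^1s^{-\eta}ds=\mu$. It follows that
$$1\ge Q_{T+1}(h)\ge K^{-1}\mu^{-T}\exp\Big(\eta\sum_tL_{P_t}(Q_t,h)\Big).$$
The average cost is thus at most $(T^{-1}\log K+\log\mu)/\eta=(\mu-1)/\eta=\mu$.

In the exchangeable case, put $P_{m+1}=P_*$. Since $Q_t$ depends only on $P_1,\dots,P_{t-1}$, the pairs $(Q_t,P_t)$ and $(Q_t,P_*)$ have the same law. Convexity of $-\log$ completes (i). Part (ii) is proved in Appendix F. □

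Theorem 6 also covers a model deployed in arbitrary environments, one after another, each of which later joins the training set. Taking $\gamma=\sqrt{8\mu/n}$ in (2) gives, for every $h$,
$$\frac1T\sum_t\big(\mathbb E_tR_t(\hat Q_t)-R_t(h)\big)_+\le\sqrt{\frac{\mu}{2n}},$$
where $\mathbb E_t$ averages over the $t$-th adaptation sample. Because of the positive part, gains in one environment cannot offset failures in another.

## 5 RELATED WORK

Our question comes from Wang et al. [2023]. Theorem 5 applies to all VC classes, allows $n\ll d$, and compares with the invariant predictor with leading constant one. Their proposition, on the other hand, allows an arbitrary test coefficient within its linear model.

Dwork et al. [2025] characterize, up to logarithmic factors, how many environments are needed to reach the best worst-case risk with no test labels. That number can be of order $d/\delta$. Dwork et al. [2026] show that, for an adversarial target, test labels do not reduce the source sample complexity until they suffice on their own. Theorem 5 shows that exchangeability changes this picture. Their benchmark that excuses a fraction of the sources, and the quantile objective of Eastwood et al. [2022], are related to Proposition 4. Kostin et al. [2026] and Wegel et al. [2026] obtain few-shot gains from causal structure and from monotonicity across benchmarks, respectively.

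Sharing an estimation cost among tasks goes back to Baxter [2000], whose guarantees concern average risk. Personalized collaborative learning gives per-task guarantees [Blum et al., 2017, Deng and Qiao, 2024, Hanashiro et al., 2026]. Those works assume a few accurate hypotheses or a shared Bayes classifier, and they bound the total number of adaptively allocated samples.

The closest technique to Algorithm 1 is that of Tosh and Hsu [2022], which builds on sleeping experts [Blum and Mansour, 2007]. Our update has the product form of Cesa-Bianchi et al. [2007], and experts indexed by sets of tasks appear in Koolen et al. [2012]. The aggregation step is therefore known. What we add to it is the reduction from adaptation to coalitions and the matching lower bounds. Okoroafor [2026a] makes multi-group learning efficient with a stronger oracle, which optimizes jointly over groups and hypotheses. ERM-oracle lower bounds for other problems appear in Hazan and Koren [2016] and Okoroafor [2026b]. Our decoys come from a version of a known property of random $\pm1$ polytopes [Giannopoulos and Hartzoulaki, 2002].

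Ranks under a lottery are used in committee selection [Cheng et al., 2020, Charikar et al., 2025], with voters in the role of environments and the whole electorate known. The map $s\mapsto(1-\eta)s^{-\eta}$ is a standard calibrator of p-values [Vovk and Wang, 2021].

## 6 CONCLUSION

We determined the sample complexity of matching an invariant predictor in a new environment, jointly in the dimension, accuracy, confidence, number of environments and number of training runs. We also found the asymptotically minimax adaptation-time prior for finite classes.

The results have three limits. Theorem 5 does not protect against a single adversarial test environment, and it shows that there is no gain in worst-case order when $m\lesssim1/\delta$. The computational lower bound concerns oracle access with $m\le2^{d/8}$, so particular classes may admit faster algorithms. Finally, the rank posterior as stated uses exact training risks and enumerates the class.

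# Supplementary Material

## A STANDARD TOOLS

Let $\mathcal H$ have VC dimension at most $d$, with $d\ge1$, and let $\ell$ be the 0/1 loss. For independent, not necessarily identically distributed, examples $z_1,\dots,z_N$, with probability at least $1-\beta$,
$$\sup_{h\in\mathcal H}\Big|\frac1N\sum_i\big(\ell(h,z_i)-\mathbb E\ell(h,z_i)\big)\Big|\lesssim\sqrt{\frac{d+\log(1/\beta)}N}.\tag{4}$$
This is the usual combination of symmetrization, chaining and bounded differences [Wainwright, 2019, Chs. 4–5], each of which uses only independence.

**Lemma 7.** *Given a distribution $Q$ over classifiers and $O(\epsilon^{-2}\log(1/\delta))$ fresh samples, one can find a classifier with risk at most $R(Q)+\epsilon$, with probability at least $1-\delta$.*

*Proof.* For $u\in[0,1]$, let $f_u(x)=1$ if and only if $Q\{f:f(x)=1\}\ge u$. Then $\int_0^1R(f_u)\,du=R(Q)$. The family $\{f_u\}$ is nested, so its VC dimension is at most one. Minimize the empirical risk over this family and apply (4). □

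For $0<a\le1/2$, the KL divergence between random signs with means $a$ and $-a$ is
$$a\log\frac{1+a}{1-a}\le\frac94a^2.\tag{5}$$
Given a set of $b$ points, called a *block*, and a labeling $\theta$ of it, the corresponding *block environment* draws $x$ uniformly from the block and sets $y=\theta_x$ with probability $(1+a)/2$.

**Lemma 8.** *Let $\theta$ be uniform on $\{\pm1\}^b$ and $n\le b/(18a^2)$. Let $\hat f$ be a possibly randomized classifier, computed from $n$ samples of the block environment and from independent side information. Then $\mathbb P[R(\hat f)>R(\theta)+a/4]\ge1/6$.*

*Proof.* Let $\Delta\in[0,1]$ be the probability that $\hat f$ disagrees with $\theta$ at a uniform point. Then $R(\hat f)-R(\theta)=a\Delta$. By (5), flipping one coordinate of $\theta$ changes the law of the sample by at most $9na^2/(4b)\le1/8$ in KL divergence, and hence by at most $1/4$ in total variation. Each coordinate is therefore predicted wrongly with probability at least $3/8$. Thus $3/8\le\mathbb E\Delta\le\frac14+\frac34\mathbb P[\Delta>1/4]$. □

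## B PROOF OF LEMMA 1

(i) Choose $x_0$ and $h_\pm\in\mathcal H$ with $h_\pm(x_0)=\pm1$. Let $P^\pm$ be concentrated on $x_0$, with $\mathbb Ey=\pm2\epsilon$. Draw each environment independently and uniformly from $\{P^+,P^-\}$.

A wrong sign in $P^\pm$ costs $2\epsilon$ relative to $h_\pm$. By (1), the conditional probability of a wrong sign is at most $2\delta$ in each case. The training environments are independent of $P_*$, so the Bretagnolle–Huber inequality and (5) give $4\delta\ge\frac12e^{-9n\epsilon^2}$. This proves the claim.

(ii) Set
$$a=4\epsilon,\quad p=24\delta,\quad B=\max\{1,\lceil2pm\rceil\},\quad b=\lfloor(d-1)/B\rfloor.$$
Since $B\le1+48m\delta\le d-1$, we have $b\gtrsim d/(1+m\delta)$. Inside a shattered set, choose a point $x_0$ and $B$ disjoint blocks of $b$ other points. Label all these points by a uniformly random $\theta$, realized by some $h_\theta\in\mathcal H$.

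With probability $p$, an environment is the block environment of a uniformly chosen block. Otherwise it is concentrated on $x_0$, with the same label noise. In every environment, $h_\theta$ is the Bayes classifier and has risk $(1-a)/2$.

The test environment uses a block absent from training with probability $p(1-p/B)^m\ge p/2$. Given such a choice of blocks, the training environments are independent of $\theta$ on the test block. If $n\le b/(18a^2)$, Lemma 8 gives failure probability at least $p/12=2\delta$, averaged over $\theta$. Some fixed $\theta$ then violates (1). □

## C PROOF OF LEMMA 2

We first construct the decoys.

**Lemma 9.** *For $D\ge1$ and $\lambda>0$, there is a set $G\subseteq\{\pm1\}^D$ with $|G|\le\lceil144(D+1)^2e^{4\lambda^2}\rceil$ such that, for all $w\in\mathbb R^D$,*
$$\max_{f\in G}\langle w,f\rangle\ge\min_{w=w'+w''}\big(\|w'\|_1+\lambda\|w''\|_2\big).$$

*Proof.* Fix $w$. By norm duality, the right side equals $\langle w,u\rangle$ for some $u$ with $\|u\|_\infty\le1$ and $\|u\|_2\le\lambda$. Put $v_i=u_i$ if $|u_i|\le1/2$, and $v_i=\operatorname{sign}(w_i)\in\{\pm1\}$ otherwise. Then $\langle w,v\rangle\ge\langle w,u\rangle$ and $\|v\|_2^2\le4\lambda^2$.

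Let $\nu$ be the product measure on the cube with mean $v$, and set $Z=\langle w,\xi-v\rangle$ for $\xi\sim\nu$. Each nonconstant summand of $Z$ is centered and has kurtosis $(1+3v_i^2)/(1-v_i^2)\le3$. Hence $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. The Hölder and Cauchy–Schwarz inequalities give
$$\tfrac13\mathbb EZ^2\le(\mathbb E|Z|)^2=4(\mathbb EZ_+)^2\le4\,\mathbb EZ^2\cdot\nu(Z>0).$$
So the halfspace $E=\{\xi:\langle w,\xi\rangle\ge\langle w,u\rangle\}$ has $\nu(E)\ge1/12$. This also holds when $Z\equiv0$. For the uniform measure $\nu_0$, Cauchy–Schwarz gives $\nu(E)^2\le\nu_0(E)\prod_i(1+v_i^2)$. Thus $\nu_0(E)\ge\tau:=e^{-4\lambda^2}/144$.

By Sauer's lemma, halfspaces cut out at most $2^{(D+1)^2}$ subsets of the cube. A uniform sample of $\lceil(D+1)^2/\tau\rceil$ points misses some such subset of measure at least $\tau$ with probability at most $(2/e)^{(D+1)^2}<1$. Take $G$ to be a sample that misses none. □

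**Parameters** Set
$$a=8\epsilon,\quad p=48\delta,\quad\Lambda=\log\frac{1-p}p,\quad\Gamma=\log\frac{24q}p,\quad b=\Big\lfloor\frac{\Lambda d}{32\Gamma}\Big\rfloor.$$
Then $1\le\Lambda\le\Gamma\le\log(q/\delta)\le d/64$ and $\Lambda\asymp\log(1/\delta)$. Consequently,
$$b\gtrsim\frac{d\log(1/\delta)}{\log(q/\delta)},\qquad\sigma^2:=1+\frac b{2\Lambda}\le\frac d{32\Gamma}.$$

Let $\mathcal X$ consist of $B=2m+1$ blocks of size $b$, and put $D=Bb$. Since $d\ge64\log200$, $b\le d/32$ and $m\le2^{d/8}$, we have $D+1\le2^{d/4}$. Fix $G$ from Lemma 9 with $\lambda^2=d/16$. Then $|G|+1\le144\cdot2^{d/2}e^{d/4}+2\le2^d$.

**The random instance** Draw $\theta\in\{\pm1\}^{\mathcal X}$ uniformly. Environments are drawn i.i.d. uniformly from the $B$ block environments.

Independently, draw $I_e\sim\mathrm{Bern}(p)$ for each block $e$, and put $s_e=(I_e-p)/(1-p)$. Given these, draw independent signs $\xi_x$ with mean $s_e$ for $x$ in block $e$. Define
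$$g(x)=\theta_x\xi_x,\qquad\mathcal H=G\cup\{g\}.$$
When $I_e=1$, the comparator $g$ equals $\theta$ on block $e$. Fix an oracle for $G$. The oracle for $\mathcal H$ gives the same answer unless $g$ is strictly better.

The inequality of Kearns and Saul [1998] states that $\mathbb Ee^{t(I_e-p)}\le\exp\big((1-2p)t^2/(4\Lambda)\big)$ for all real $t$. Since $1-2p\le(1-p)^2$, it follows that $\mathbb Ee^{ts_e}\le e^{t^2/(4\Lambda)}$. Applying Hoeffding's lemma conditionally on $(s_e)$, and then Cauchy–Schwarz within each block, we obtain for every $w\in\mathbb R^D$
$$\mathbb Ee^{\langle w,\xi\rangle}\le e^{\|w\|_2^2/2}\prod_e\exp\frac{(\sum_{x\in e}w_x)^2}{4\Lambda}\le e^{\sigma^2\|w\|_2^2/2}.\tag{6}$$

**The oracle rarely reveals the comparator** An ERM query maximizes $\langle w,h\rangle$ for some $w\in\mathbb R^D$. Fix $w$ and $\theta$, and take the minimizing decomposition $w=w'+w''$ in Lemma 9. Since $\langle w',g\rangle\le\|w'\|_1$, the comparator can strictly beat all of $G$ only if $\langle w'',g\rangle>\lambda\|w''\|_2$. By (6), this has probability at most
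$$e^{-\lambda^2/(2\sigma^2)}\le e^{-\Gamma}=\frac p{24q}.$$

Consider a *reference run* of the learner, with the same data and internal randomness but with the oracle for $G$. This run, together with $\theta$ and the sampled blocks, is independent of $(I,\xi)$. The true run coincides with it unless $g$ strictly wins one of its at most $q$ queries. This happens with probability at most $p/24$.

Suppose $n\le b/(18a^2)$. The test block is absent from training with probability at least $1/2$. By Lemma 8, the reference run has $R_*(\hat f)>R_*(\theta)+2\epsilon$ with probability at least $1/12$. Independently of this event, the test block has $I_e=1$ with probability $p$. In the true run, therefore,
$$\mathbb P[R_*(\hat f)>R_*(g)+2\epsilon]\ge\frac p{12}-\frac p{24}=2\delta.\tag{7}$$
By averaging, (7) holds for some fixed $(\theta,g)$. The argument allows $\hat f$ to be a randomized classifier.

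**Making the comparator invariant** Extend each input to $(x,z,t)$, where $z\in\{\pm1\}$ and $t\in[0,1]$ are independent and uniform. If $t\le1/2$, let the label be $\tilde y=zy$ and set $\tilde h(x,z,t)=zh(x)$ for each $h\in\mathcal H$. If $t>1/2$, let $\tilde y$ and every $\tilde h$ equal $z$. Then $R(\tilde h)=R(h)/2$.

The extended data and oracle can be simulated from the original ones. A classifier $\tilde f$ yields the randomized classifier $f(x)=z\tilde f(x,z,t)$, with $z$ uniform and $t$ uniform on $[0,1/2]$. It satisfies $R(f)\le2R(\tilde f)$. A learner satisfying (1) for $\tilde g$ on the extended instances with $n\le b/(18a^2)$ would thus contradict (7).

It remains to check the stated properties of $\tilde g$. Write $r_e=R_e(g)$, which lies in $[\frac{1-a}2,\frac{1+a}2]\subset[\frac13,\frac23]$. The risk $r_e/2$ of $\tilde g$ is within $2\epsilon$ of $1/4$.

Define $u(x,t)=\mathbf 1\{t\le3r_e/2\}$, where $e$ is the block of $x$. All errors of $\tilde g$ occur when $u=1$, an event of probability $3r_e/2$. Also, $\tilde g$ is a uniform sign independent of the pair consisting of $u$ and the error indicator. Hence
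$$P_e(\tilde y\ne\tilde g\mid\tilde g,u)=u/3\quad\text{for every }e.$$
So $\Phi=(\tilde g,u)$ is an invariant feature map, and $\tilde g$ is its Bayes classifier. □

## D PROOF OF PROPOSITION 3

Take
$$n_1=\Big\lceil\frac{2N+8\log(1/\beta)}k+3\log\frac8\delta\Big\rceil,\qquad n_2=\Big\lceil\frac{18\log(1/\beta)}{k\epsilon^2}\Big\rceil,\qquad n=2n_1+n_2.$$
This $n$ has the claimed order. The Poisson count for the test environment exceeds $2n_1$ with probability at most $e^{-n_1/3}\le\delta/8$, in which case the learner gives up. We analyze the run without this cap, conditionally on the ordered environments.

**Base predictors** The samples of a coalition $S$ form a Poisson process with intensity $kn_1P_S$, where $P_S=k^{-1}\sum_{e\in S}P_e$. Given their number, the shuffled samples are i.i.d. from $P_S$. Their number is below $N\le kn_1/2$ with probability at most $e^{-kn_1/8}\le\beta$. With probability at least $1-2\beta$, therefore,
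$$\frac1k\sum_{e\in S}R_e(f_S)\le\inf_{h\in\mathcal H}\frac1k\sum_{e\in S}R_e(h)+\epsilon.\tag{8}$$

**Aggregation** Condition on all the $f_S$, and put $\eta=\epsilon/3$. Write the update in round $(e,i)$ as $w_S\leftarrow w_S(1+\eta r_{e,i,S})$, where $r_{e,i,S}\in[-1,1]$. By the definition of $Q_{e,i}$, we have $\sum_{S\ni e}w_Sr_{e,i,S}=0$. The total weight thus remains $J$, and every $w_S$ is at most $J$. Using $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, we get
$$\sum_{e\in S}\sum_ir_{e,i,S}\le\frac{\log J}\eta+\eta kn_2.$$

The conditional mean of $r_{e,i,S}$ given the past is $R_e(Q_{e,i})-R_e(f_S)$. By the Azuma–Hoeffding inequality, with probability at least $1-\beta$,
$$\frac1k\sum_{e\in S}\big(R_e(Q_e)-R_e(f_S)\big)\le\eta+\frac{\log J}{\eta kn_2}+\sqrt{\frac{2\log(1/\beta)}{kn_2}}\le\epsilon.\tag{9}$$

**Counting exceptions** With probability at least $1-3J\beta=1-3\delta/8$, both (8) and (9) hold for all $S$. On this event, for each $h$, fewer than $k$ environments have $R_e(Q_e)>R_e(h)+2\epsilon$. Otherwise, $k$ of them would form a coalition violating the sum of (8) and (9).

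By exchangeability, the position of the test environment is uniform on $[M]$ and independent of the ordered environments. It is therefore independent of the entire uncapped run. The total failure probability is at most $\delta/8+3\delta/8+k/M\le\delta$. □

## E PROOF OF PROPOSITION 4

Let $k=\lfloor m\delta/4\rfloor$. If $k=0$, use ERM on the test sample. Otherwise, take $M=\lceil4k/\delta\rceil\le m$ environments as in Step 1 of Algorithm 1. Draw $n_0\asymp\epsilon^{-2}(d/k+\log(1/\delta))$ samples from each. By (4) and a union bound, with probability at least $1-\delta/4$,
$$\Big|\frac1k\sum_{e\in S}\big(\hat R_e(f)-R_e(f)\big)\Big|\le\frac\epsilon4\tag{10}$$
for all coalitions $S$ and all $f\in\mathcal H$. The same then holds for all distributions over $\mathcal H$.

Let $W=\{w\in[0,1/k]^M:\sum_ew_e=1\}$. Its vertices are the uniform distributions on coalitions. Write $u(f)=(\hat R_e(f)-\rho_e)_e\in[-1,1]^M$.

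Every $w\in W$ has KL divergence at most $\log(M/k)$ from the uniform distribution. Entropic mirror ascent on $W$ therefore has regret at most $\sqrt{2T\log(M/k)}$ against any $T$ gain vectors in $[-1,1]^M$ [Orabona, 2019, Ch. 6]. Run it for $T=\lceil32\epsilon^{-2}\log(M/k)\rceil$ rounds. In round $t$, use one oracle call to find $h_t$ minimizing $\langle w_t,u(\cdot)\rangle$, and use $u(h_t)$ as the gain vector.

For $Q$ uniform on $h_1,\dots,h_T$, we obtain
$$\max_{w\in W}\langle w,u(Q)\rangle\le\frac1T\sum_t\langle w_t,u(h_t)\rangle+\frac\epsilon4\le\max_{w\in W}\langle w,u(h)\rangle+\frac\epsilon4\le\gamma+\frac\epsilon2.$$
By (10), the mean of $R_e(Q)-\rho_e$ over any coalition is at most $\gamma+3\epsilon/4$. Fewer than $k$ environments exceed this level. As in Appendix D, the test environment is one of them with probability at most $k/M\le\delta/4$. Finally, apply Lemma 7 with parameters $(\epsilon/4,\delta/4)$. □

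## F PROOF OF THEOREM 6(ii)

Let $\mathcal X=\{\pm1\}^K$ and $h_j(x)=x_j$. For $u\in[0,1]^K$, define an environment by drawing $y$ uniformly and setting $x_j=-y$ with probability $u_j$, independently over $j$. The risk of $h_j$ is then $u_j$.

Fix $\nu\in(1,\psi(\alpha))$. Under the meta-distribution $\Pi_0$, the coordinates of $u$ are i.i.d. uniform. Under $\Pi_j$, coordinate $j$ is instead $e^{-Z}$, where $Z$ is exponential with mean $\nu$. We have $\mathrm{KL}(\Pi_j\|\Pi_0)=\nu-1-\log\nu<\alpha$. Choose $\alpha'$ strictly between these two numbers.

Draw $j^*$ uniformly from $[K]$, use the meta-distribution $\Pi_{j^*}$, and take $h_{j^*}$ as the comparator. Let $\Lambda_j$ be the likelihood ratio of the training environments under $\Pi_j$ versus $\Pi_0$. Splitting on the event $\{\Lambda_j\le e^{m\alpha'}\}$ and using $\sum_jQ(h_j)=1$, we get
$$\mathbb EQ(h_{j^*})\le\frac{e^{m\alpha'}}K+\Pi_1^{\otimes m}\big(\Lambda_1>e^{m\alpha'}\big)\to0.$$
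The second term vanishes by the law of large numbers. The bound does not depend on the rule.

Now condition on $j^*$, on $Q$, and on the test coordinate $u_{j^*}=e^{-Z}$. The remaining test coordinates are uniform, so the conditional mean of $r_{P_*}(Q,h_{j^*})$ is at most $Q(h_{j^*})+e^{-Z}$. The variable $Z$ is independent of $(Q,j^*)$, and $L\ge0$. Jensen's inequality therefore gives, for every $s>0$,
$$\mathbb EL_{P_*}(Q,h_{j^*})\ge\mathbb P[Q(h_{j^*})\le s]\cdot\mathbb E\big[-\log(s+e^{-Z})\big].$$
Let $m\to\infty$, and then $s\downarrow0$. By monotone convergence, the limit inferior of the left side is at least $\mathbb EZ=\nu$. Some fixed $j$ attains at least the average over $j^*$, and $\nu<\psi(\alpha)$ was arbitrary. □
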